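# A pigeonhole proof of the singularities of atomic structure-feature mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Pozdnyakov, Zhang, Ortner, Csányi and Ceriotti identified three reasons why a descriptor of an atomic environment can fail to respond to a deformation: symmetry, incompleteness of low-order density correlations, and truncation of the basis. We give a short, self-contained proof of these results. The central one, that power spectrum and bispectrum are singular at environments with no symmetry, follows from a single observation: a cluster of $\nu$ neighbours cannot meet $\nu+1$ disjoint groups of atoms. One formula then provides the examples for both descriptors, with four and seven neighbours, without any comparison of triangles or tetrahedra and without numerical input. The same observation produces asymmetric singular environments at every correlation order.

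## Keywords

Structural descriptors, density correlations, Jacobian, pigeonhole principle

## Plain language summary

Many machine-learning models describe the surroundings of an atom by looking at a few neighbours at a time. We build structures that have no symmetry, but become symmetric when any one of several groups of atoms is removed. A small cluster always misses a group, so the model behaves as if the symmetry were real, and predicts no force along a deformation where a force may well exist.

## Introduction

Most descriptors used in atomistic machine learning are discretisations of the $\nu$-point correlations of the neighbour density [1]. Whether they provide local coordinates on the space of structures was examined in Ref. [2]. That work contains no numbered theorem. Its main result is that the correlations with $\nu=2,3$ have *spurious* singular points, in addition to those forced by symmetry. It also estimates the conditioning of the discretised density. We collect all three statements in one theorem and prove it.

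The existing route to the spurious singularities has three stages. One imports from Ref. [3] families of inequivalent environments with equal lists of triangles or tetrahedra, using a different construction for each order. One then finds a point where the two branches of a family cross. Finally one must check that the null direction is not due to symmetry. In Ref. [2] this is done numerically for $\nu=2$, and the conclusion for $\nu=3$ is stated by analogy. Here a counting lemma and one explicit curve replace all three stages at both orders.

Several ingredients have precedents. Our four-neighbour example belongs to the family of Ref. [3], and only its verification is different. The counting lemma is close to Pebody's use of cosets that have no common point, although every proper subfamily has one [4]. The use of even sign changes recalls the parity gadget of Cai, Fürer and Immerman [5]. For symmetric structures the known argument is already very short, and we reproduce it without claiming an improvement; see [2], and [6, 7] for general group actions.

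Recently, Domina and Ceriotti [8] found degenerate pairs up to $\nu=7$, some of which also exploit the symmetry of part of the structure. They, and Hordan et al. [9], use two coaxial polygons to defeat descriptors of bounded angular resolution or polynomial degree. We use $\nu$ polygons to obtain singularities that persist in a complete basis, for every $\nu$. This answers the question, raised in Ref. [2], of whether spurious singularities remain at high order.

## 1 Theory

### 1.1 Features of order $\nu$

An *environment* $A=\{\mathbf r_1,\dots,\mathbf r_N\}$ is a set of distinct non-zero vectors in $\mathbb R^3$, the positions of like atoms relative to the centre. Two environments are *equivalent* if an element of $O(3)$ maps one onto the other. We call $A$ *symmetric* if $SA=A$ for some $S\in O(3)$ other than the identity, and *asymmetric* otherwise.

Let $g$ be the normalised Gaussian of width $\sigma$. The density is $\rho_A(\mathbf x)=\sum_j g(\mathbf x-\mathbf r_j)$. As in Ref. [2], its $\nu$-correlation is averaged over rotations and inversion:

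$$
\overline{\rho_A^{\otimes\nu}}(\mathbf x_1,\dots,\mathbf x_\nu)=\int_{O(3)}\rho_{QA}(\mathbf x_1)\cdots\rho_{QA}(\mathbf x_\nu)\,dQ. \tag{1}
$$

Expanding the product shows that each value of (1), and each of its coefficients in a basis, has the form

$$
\xi(A)=\sum_{\mathbf y_1,\dots,\mathbf y_\nu\in A}F(\mathbf y_1,\dots,\mathbf y_\nu), \tag{2}
$$

where $F$ is smooth and invariant under the simultaneous action of $O(3)$ on its arguments. We call any such sum a *feature of order $\nu$*. This definition allows arbitrary smearing, smooth cutoff functions and truncation of the basis.

Conversely, if $F$ is a polynomial then (2) is a moment of (1). Indeed, convolution with $g^{\otimes\nu}$ changes a polynomial only by terms of lower degree, so $F=P*g^{\otimes\nu}$ for some polynomial $P$. Integrating (1) against $P$ gives (2).

### 1.2 Null directions and singular points

A displacement $\mathbf v=(\mathbf v_1,\dots,\mathbf v_N)$ is *null* for a descriptor at $A$ if the derivative of the descriptor along $\mathbf v$ vanishes. The *rigid* displacements $\mathbf v_j=\boldsymbol\omega\times\mathbf r_j$ are null for every invariant descriptor. We say that $A$ is *singular* if there is a null displacement that is not rigid. The singularity is *spurious* if $A$ is asymmetric.

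By the chain rule, if a descriptor takes equal values along two smooth curves through $A$, the difference of their velocities at $A$ is null. This is the crossing mechanism of Ref. [2]. Null directions are also inherited by every differentiable model built on the descriptor.

### 1.3 The discretised density

Let $B$ be the ball of radius $R$ about the centre. Consider the orthonormal functions $R_n(|\mathbf x|)Y_l^m(\hat{\mathbf x})$ in $L^2(B)$, where $R_n$ is a polynomial of degree $n$, with $0\le n<n_{\max}$ and $l\le l_{\max}$. Write $\Pi$ for the projection on their span, and $\mathbf J$ for the Jacobian of the coefficients of $\rho_A$.

Suppose that the neighbours are at least $r_0$ apart and at least $r_0/2$ inside the cutoff sphere. With $L=\min(n_{\max},l_{\max})\ge1$, put

$$
\kappa^2=\|\partial_1g\|^2=\frac1{16\pi^{3/2}\sigma^5},\qquad
\varepsilon=e^{-r_0^2/(8\sigma^2)}+e^{-\sigma L/(8R)}.
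$$

### 1.4 Statement of the result

**Theorem.**

**(a) Symmetric singularities.** *Let $S\in O(3)$ satisfy $S\mathbf r_j=\mathbf r_{\pi(j)}$ for a permutation $\pi$, and define $(S\cdot\mathbf v)_{\pi(j)}=S\mathbf v_j$. For every $\mathbf v$, the displacement $\mathbf v-S\cdot\mathbf v$ is null for all differentiable descriptors that are invariant under $O(3)$ and relabelling. In particular, $\mathbf v$ is null if $S\cdot\mathbf v=-\mathbf v$. If $N\ge3$, every symmetric environment is singular for all such descriptors.*

**(b) Degenerate singularities.** *Let $\nu=2$ and $N\ge4$, or $\nu=3$ and $N\ge7$. There is a smooth curve $A(t)$, $|t|<\pi/4$, of asymmetric and pairwise inequivalent environments with $N$ neighbours such that*

$$
\xi(A(t))=\xi(A(-t))\quad\text{for every feature }\xi\text{ of order }\nu. \tag{3}
$$

*The displacement $A'(0)$ is null for the $\nu$-correlation, but not for the $(\nu+1)$-correlation. Thus every smooth descriptor built on $\nu$-correlations has a spurious singularity at $A(0)$, and is not injective up to equivalence in any neighbourhood of it.*

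**(c) Finite basis.** *There is an absolute constant $C$ such that, for $\sigma\le r_0$, all $3N$ singular values $s$ of $\mathbf J$ satisfy $|s^2/\kappa^2-1|\le C\varepsilon$. Hence*

$$
\operatorname{cond}(\mathbf J)-1\le2C\varepsilon\qquad\text{whenever }C\varepsilon\le\tfrac12 .
$$

*On the other hand, a differentiable invariant descriptor with fewer than $3N-3$ components is singular everywhere.*

Part (c) is Eq. (12) of Ref. [2], with two implicit conditions made explicit. The quantity $\varepsilon$ must be small, because too small a basis gives $\operatorname{cond}(\mathbf J)=\infty$. Some clearance from the cutoff is also needed, because a neighbour on the sphere loses about half of its Gaussian, however narrow it is (see also [10]).

### 1.5 A toy example

Place one marker atom on each coordinate axis of a plane, at different distances from the origin. Lay a rod of two atoms along the second axis, centred at the origin, and turn it through a small angle $t$ or $-t$.

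If either marker is deleted, the two outcomes are mirror images in the axis of the other marker. If the rod is deleted, they coincide. To tell them apart one must see both markers and an end of the rod, and no pair of neighbours does so.

## 2 Singularities of invariant features

### Symmetric environments

*Proof of (a).* The environment $S(A+t\mathbf v)$ is a relabelling of $A+t\,S\cdot\mathbf v$. An invariant descriptor therefore has the same derivative along $\mathbf v$ and $S\cdot\mathbf v$.

It remains to find a null direction that is not rigid when $S\ne1$ and $N\ge3$. If $S$ moves atom $j$, let $\mathbf v$ displace only that atom, radially. Then $\mathbf v-S\cdot\mathbf v$ changes $|\mathbf r_j|$ to first order, so it is not rigid.

If $S$ fixes every atom, the atoms lie in a plane through the centre, with unit normal $\mathbf n$. Reflection in this plane reverses the whole $N$-dimensional space of displacements $\mathbf v_j=c_j\mathbf n$. The rigid ones have $c_j=\mathbf r_j\cdot(\mathbf n\times\boldsymbol\omega)$, and span at most two dimensions. ∎

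### The counting lemma

We now divide the neighbours into a moving group $M$ and $\nu$ disjoint fixed groups $X_1,\dots,X_\nu$.

**Lemma.** *Suppose that $S_1,\dots,S_\nu\in O(3)$ satisfy $S_kX_i=X_i$ whenever $i\ne k$. Then every feature of order $\nu$ can be written as*

$$
\xi(M\cup X_1\cup\dots\cup X_\nu)=\mathrm{const}+\sum_{k=1}^\nu\eta_k(M),
$$

*where $\eta_k$ is smooth and $\eta_k(S_kM)=\eta_k(M)$.*

*Proof.* A $\nu$-tuple in (2) that meets every $X_k$ has no room for an atom of $M$, so it contributes a constant. Assign each other tuple to the first $k$ for which it misses $X_k$, and let $\eta_k$ be the sum of the terms assigned to $k$. Since $S_k$ preserves the other fixed groups, it maps the tuples counted in $\eta_k(M)$ bijectively onto those counted in $\eta_k(S_kM)$. It also leaves $F$ unchanged. ∎

### Degenerate environments

*Proof of (b).* Let $S_k$ change the sign of the $k$-th coordinate, for $k=1,\dots,\nu$. Take

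$$
X_k=\{(k+1)\mathbf e_k\},\qquad
M(t)=\{S(\sin t,\cos t,1):\ S\text{ is a product of an even number of }S_1,\dots,S_\nu\}, \tag{4}
$$

and let $A(t)$ be their union. Writing $s=\sin t$ and $c=\cos t$, the atoms are:

| $\nu$ | markers | $M(t)$ |
|---|---|---|
| 2 | $2\mathbf e_1,\ 3\mathbf e_2$ | $(s,c,1),\ (-s,-c,1)$ |
| 3 | $2\mathbf e_1,\ 3\mathbf e_2,\ 4\mathbf e_3$ | $(s,c,1),\ (-s,-c,1),\ (-s,c,-1),\ (s,-c,-1)$ |

For larger $N$, add the atoms $5\mathbf e_1,6\mathbf e_1,\dots$ to $X_1$.

*Order $\nu$ is blind to the deformation.* The reflection $S_k$ fixes $X_i$ for $i\ne k$. It exchanges even and odd products, so $S_kM(t)=S_1M(t)=M(-t)$. By the lemma, each $\eta_k(M(t))$ is even in $t$. This proves (3), and differentiating at $t=0$ shows that $A'(0)$ is null.

*There is no symmetry.* Each marker is the only atom at its distance from the centre, so a symmetry of $A(t)$ fixes $\mathbf e_1,\dots,\mathbf e_\nu$. For $\nu=3$ it is then the identity. For $\nu=2$ the only other candidate is reflection in the horizontal plane, which is excluded because $M(t)$ lies above that plane.

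*Order $\nu+1$ sees the deformation.* The distances from the centre do not depend on $t$. Choose a polynomial $\chi_k$ that equals $1/(k+1)$ at $(k+1)^2$ and vanishes at the other squared distances. Then $\sum_{\mathbf y\in A(t)}\chi_k(|\mathbf y|^2)\,\mathbf y=\mathbf e_k$, and so

$$
\sum_{\mathbf x,\mathbf y_1,\dots,\mathbf y_\nu\in A(t)}\ \prod_{k=1}^\nu\chi_k(|\mathbf y_k|^2)\,(\mathbf x\cdot\mathbf y_k)
=\sum_{\mathbf x\in A(t)}\prod_{k=1}^\nu(\mathbf x\cdot\mathbf e_k)
=2^{\nu-2}\sin2t .
$$

This invariant is strictly increasing for $|t|<\pi/4$, so the environments $A(t)$ are pairwise inequivalent. Its derivative at $0$ is non-zero, so $A'(0)$ is not rigid. By §1.1 it is a moment of the $(\nu+1)$-correlation, for which $A'(0)$ therefore cannot be null. ∎

The lemma also covers the entire four-neighbour family of Ref. [3], on which the example of Ref. [2] is based. Take $M(t)=\{(0,t,h)\}$, let $X_1$ be a point of the $xz$ plane, and let $X_2$ be a pair of points exchanged by the half-turn about the $z$ axis. With $S_1$ this half-turn and $S_2$ the reflection $y\mapsto-y$, Eq. (3) follows as before.

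### Higher correlation orders

Replacing the reflections by rotations takes us beyond the theorem.

**Proposition.** *For every $\nu\ge2$ there is an asymmetric environment at which all features of order $\nu$ share a two-dimensional space of null displacements, of which only zero is rigid.*

*Proof.* Choose distinct primes $p_1,\dots,p_\nu$ and put $n_k=\prod_{i\ne k}p_i$. Let $X_k$ be the regular $n_k$-gon in the horizontal plane, centred at the origin, with radius $k+1$ and a vertex at an azimuth of $k$ radians. (A 2-gon is a pair of opposite points.) Let $M$ be a single atom at $\mathbf e_3$, and let $S_k$ be the rotation by $2\pi/p_k$ about $\mathbf e_3$.

The lemma applies because $p_k$ divides $n_i$ for $i\ne k$. The gradient of $\eta_k$ at $\mathbf e_3$ is fixed by $S_k$, and is therefore vertical. Hence every horizontal displacement of $M$ is null. Only zero is rigid, since the polygons stay at rest and span a plane.

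A symmetry of the environment must fix $\mathbf e_3$ and preserve each polygon. If it is a rotation, its order divides $\gcd(n_1,\dots,n_\nu)=1$. Otherwise it is a reflection in a vertical plane, whose azimuth lies in $k+\pi\mathbb Q$ for every $k$. This cannot hold for both $k=1$ and $k=2$, as $\pi$ is irrational. ∎

The maps $S_k$ used here are proper rotations, so the proposition remains true if parity-odd features are added to those defined by (1). The examples (4), in contrast, rely on the average over inversion.

## 3 Truncation of the basis

*Proof of (c).* With fewer than $3N-3$ components, the null displacements span more than three dimensions. This proves the last assertion.

For the estimate, fix a unit displacement $\mathbf v$. The derivative of the density along $\mathbf v$ is $f=\sum_jf_j$, where $f_j(\mathbf x)=-\mathbf v_j\cdot\nabla g(\mathbf x-\mathbf r_j)$. The derivative of the coefficient vector has length $\|\Pi f\|_B$, so it suffices to show that $\big|\|\Pi f\|_B^2-\kappa^2\big|\lesssim\kappa^2\varepsilon$. Here $\lesssim$ hides an absolute constant, $\|\cdot\|_D$ is the norm of $L^2(D)$, and unmarked norms are taken over $\mathbb R^3$.

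*Overlaps.* Work temporarily in units where $\sigma=1$, so that $r_0\ge1$. We have $\|f_j\|^2=\kappa^2|\mathbf v_j|^2$ and $|f_j(\mathbf x)|\lesssim|\mathbf v_j|e^{-3|\mathbf x-\mathbf r_j|^2/8}$. With $r_{ij}=|\mathbf r_i-\mathbf r_j|$, we have $|\mathbf x-\mathbf r_i|^2+|\mathbf x-\mathbf r_j|^2\ge r_{ij}^2/2$ everywhere, and $|\mathbf x-\mathbf r_j|\ge r_0/2$ outside $B$. Applying these inequalities to two thirds of the exponent and integrating the rest gives

$$
\int|f_if_j|\lesssim|\mathbf v_i||\mathbf v_j|\,e^{-r_{ij}^2/8},\qquad
\int_{\mathbb R^3\setminus B}f_j^2\lesssim|\mathbf v_j|^2e^{-r_0^2/8}.
$$

By comparing volumes, at most $(2m+3)^3$ atoms lie within $(m+1)r_0$ of a given one. Therefore

$$
\sum_{i\ne j}e^{-r_{ij}^2/8}\le\sum_{m\ge1}(2m+3)^3e^{-m^2r_0^2/8}\lesssim e^{-r_0^2/8}\quad\text{for each }j.
$$

Expanding $f^2$, using $2|\mathbf v_i||\mathbf v_j|\le|\mathbf v_i|^2+|\mathbf v_j|^2$ and restoring units, we obtain

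$$
\big|\|f\|_D^2-\kappa^2\big|\lesssim\kappa^2e^{-r_0^2/(8\sigma^2)}\qquad\text{for }D=B\text{ and }D=\mathbb R^3. \tag{5}
$$

*Projection error.* Put $K=L/(8R)$ and split $f=f_<+f_>$ into its Fourier components with $|\mathbf k|\le K$ and $|\mathbf k|>K$. In the Fourier integral for $f_<$, replace $e^{i\mathbf k\cdot\mathbf x}$ by its Taylor polynomial of degree $L-1$, and call the resulting polynomial $P$. It lies in the span of the basis, because a monomial of degree $d<L$ is $|\mathbf x|^d$ times a combination of harmonics with $l\le d$.

On $B$, the Taylor remainder is at most $(KR)^L/L!\le(e/8)^L$. The Cauchy–Schwarz inequality, Plancherel's theorem and $e^2<8$ give

$$
\|f_<-P\|_B\lesssim(KR)^{3/2}(e/8)^L\|f\|\lesssim e^{-L}\|f\|.
$$

Since $\Pi f$ approximates $f$ on $B$ at least as well as $P$ does,

$$
\|f-\Pi f\|_B\lesssim\|f_>\|+e^{-L}\|f\|. \tag{6}
$$

Let $h$ be defined like $f$, but with width $\sigma/2$. Then $\hat f=e^{-3\sigma^2|\mathbf k|^2/8}\,\hat h$, and (5) gives $\|f\|,\|h\|\lesssim\kappa$. Hence $\|f_>\|\lesssim\kappa e^{-3\sigma^2K^2/8}\lesssim\kappa e^{-\sigma K}$. Also $e^{-L}\le e^{-\sigma K}$, because $\sigma\le r_0\le2R$. Thus $\|f-\Pi f\|_B\lesssim\kappa e^{-\sigma K}$.

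Substituting this and (5) into $\|\Pi f\|_B^2=\|f\|_B^2-\|f-\Pi f\|_B^2$ gives the bound on the singular values. The bound on the condition number follows from $\sqrt{(1+x)/(1-x)}\le1+2x$ for $0\le x\le\frac12$. ∎

Inequality (6) holds for every $f\in L^2(\mathbb R^3)$. It therefore also gives the exponential projection estimate, Eq. (11) of Ref. [2], for any analytic smearing function $\sigma^{-3}g_1(\mathbf x/\sigma)$ such that $e^{a|\mathbf k|}|\mathbf k|\,\hat g_1\in L^2$ for some $a>0$.

## 4 Conclusions

Symmetric singularities and the spurious ones constructed here have a common cause. In the first case, one symmetry constrains the whole feature. In the second, the feature splits into $\nu$ sums, and each is constrained by a symmetry of the atoms it involves. This gives the singularities of the power spectrum and the bispectrum from the same formula, and shows that no fixed correlation order provides local coordinates at all asymmetric environments.

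The polygon construction uses a number of neighbours that grows rapidly with $\nu$. We have not determined the smallest number needed at each order, nor whether every spurious singularity is a limit of degenerate pairs.

## Data and software availability

No data or numerical calculations are used.
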